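# A Short Proof of Ishikawa's Reduction of Binary MRF Minimization to the First-Order Case

Claude

*Autonomous unpublished manuscript*

**Abstract**—Ishikawa's reduction of higher-order binary Markov random fields rests on an explicit formula that writes a product of $d\ge2$ binary variables as the minimum of a quadratic polynomial over $\lfloor (d-1)/2\rfloor$ auxiliary variables. We prove this formula, with its original coefficients, in a few lines. Once the variables are sorted, the polynomial equals the product plus a sum of visibly nonnegative terms. These terms all vanish when the auxiliary variables copy every second sorted variable. The proof treats even and odd degrees together, evaluates no series, and uses neither induction nor any earlier result.

**Index Terms**—Energy minimization, pseudo-Boolean function, higher-order MRFs, quadratization.

## 1 Introduction

Graph-cut methods in computer vision operate on energies in which each term involves at most two binary variables. To apply them to a Markov random field (MRF) with larger cliques, one replaces its energy by a quadratic one that has more variables and the same minimum.

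Rosenberg [8] showed that penalty terms always make such a replacement possible. Kolmogorov and Zabih [7] reduced cubic terms without large penalties, and Freedman and Drineas [3] reduced negative monomials of any degree with one new variable. For a positive monomial of degree $d\ge2$, Ishikawa [5], [6] gave a formula with $\lfloor (d-1)/2\rfloor$ new variables. This formula is the main theorem of [6], where it is verified by a case analysis. Anthony et al. [1] found a shorter derivation for even $d$, together with a different formula for odd $d$. Hong et al. [4] recovered both cases from a more general computation.

In this paper, we prove Ishikawa's formula for all $d\ge2$ from a single identity, equation (5) below. The theorem is his, and our contribution is the proof.

**Organization of the Paper.** Section 2 fixes the notation, and Section 3 reviews the earlier proofs. The new proof is in Section 4.2 and needs only the definitions of Section 2. Section 5 deduces the reduction of general binary energies. Section 6 identifies what the argument shares with earlier work, and Section 7 concludes.

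## 2 Preliminaries

Let $\mathbb B=\{0,1\}$. For $x=(x_1,\dots,x_d)\in\mathbb B^d$, put

$$S_1=\sum_{j=1}^d x_j,\qquad S_2=\sum_{1\le j<l\le d}x_jx_l .$$

Following [6], define

$$n_d=\left\lfloor\frac{d-1}{2}\right\rfloor,\qquad 
c_{i,d}=\begin{cases}1,&\text{if $d$ is odd and } i=n_d,\\ 2,&\text{otherwise.}\end{cases}$$

Ishikawa's polynomial in $x$ and the auxiliary variables $w\in\mathbb B^{n_d}$ is

$$Q(x,w)=S_2+\sum_{i=1}^{n_d}w_i\bigl(c_{i,d}(2i-S_1)-1\bigr). \tag{1}$$

The index $i$ runs over the positive integers with $2i\le d-1$, and $c_{i,d}=1$ exactly when $2i=d-1$. The definitions can therefore be restated as

$$w_i\text{ is present}\iff 2i-1\le d-2,\qquad\text{and then}\quad c_{i,d}=2\iff 2i\le d-2. \tag{2}$$

## 3 Known Proofs

We outline three earlier arguments for the formula $x_1\cdots x_d=\min_wQ(x,w)$. Each regards both sides as functions of the integer $k=S_1$, using $S_2=k(k-1)/2$.

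### 3.1 Proof by Direct Evaluation

Ishikawa [6, Theorem 1] minimizes over each $w_i$ and sums the resulting arithmetic progression, distinguishing even from odd $k$. He then checks the cases $k\le d-2$, $k=d-1$, and $k=d$, once for even $d$ and once for odd $d$.

### 3.2 Proof by Vanishing Sums

The shortest earlier derivation we know is that of Anthony et al. [1, Lemma 3.1 and Theorem 4.3]. They show that, for $0\le k\le d$,

$$\frac{k(k-1)}2+2\sum_{\substack{2\le j\le d\\ j\text{ even}}}\min\left(j-\tfrac12-k,\,0\right)=0, \tag{3}$$

by evaluating the sum separately for even and odd $k$. Adding (3) to $x_1\cdots x_d=-2\min(d-\frac12-k,0)$ gives Ishikawa's formula for even $d$. For odd $d$, they use a second vanishing sum and obtain a polynomial different from (1).

### 3.3 Proof by Interpolation

Hong et al. [4, Theorem 1] reduce elementary symmetric polynomials by fitting affine functions of $k$ to successive pairs of values. They solve for the coefficients with binomial identities, treating even and odd $d$ separately. Ishikawa's formula is the top-degree case of their result.

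## 4 The New Proof

We leave $S_2$ as a sum of products and match it, term by term, with the rest of (1).

### 4.1 Quartic Case

For $d=4$, the polynomial is $Q=S_2+w(3-2k)$, where $k=S_1$. Sort the variables so that the ones come first. Then

$$\begin{aligned}S_2&=x_1(x_2+x_3+x_4)+x_2(x_3+x_4)+x_3x_4\\&=(k-1)x_1+(k-2)x_2+x_1x_2x_3x_4 .\end{aligned}$$

The same two factors occur in $3-2k=-(k-1)-(k-2)$, so

$$Q=x_1x_2x_3x_4+(k-1)(x_1-w)+(k-2)(x_2-w).$$

The last two terms are nonnegative, and both vanish at $w=x_2$. The general proof has the same form.

### 4.2 General Case

**Theorem 1** (Ishikawa [6, Theorem 1]). *For every $d\ge2$ and every $x\in\mathbb B^d$,*

$$x_1\cdots x_d=\min_{w\in\mathbb B^{n_d}}\ \sum_{i=1}^{n_d}w_i\bigl(c_{i,d}(2i-S_1)-1\bigr)+S_2 .$$

*Proof:* Both sides are symmetric in $x$, so we may assume that $x$ consists of $k=S_1$ ones followed by zeros.

Group the products in $S_2$ by their smaller index $j$. A one in position $j$ is followed by $k-j$ more ones, and the last group $x_{d-1}x_d$ equals $x_1\cdots x_d$ because $x$ is sorted. Hence

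$$S_2=x_1\cdots x_d+\sum_{j=1}^{d-2}(k-j)\,x_j . \tag{4}$$

The coefficient of $w_i$ in (1) is $(2i-1-k)+(c_{i,d}-1)(2i-k)$. By (2), this is the sum of $j-k$ over those $j\in\{2i-1,2i\}$ with $j\le d-2$, and each of $j=1,\dots,d-2$ occurs for exactly one $i$. Therefore

$$\boxed{\,Q(x,w)=x_1\cdots x_d+\sum_{j=1}^{d-2}(k-j)\bigl(x_j-w_{\lceil j/2\rceil}\bigr).\,} \tag{5}$$

Every summand is nonnegative, since $x_j=1$ when $j<k$ and $x_j=0$ when $j>k$. Every summand vanishes for the choice $w_i=x_{2i}$, since $w_{\lceil j/2\rceil}$ is then $x_j$ or $x_{j+1}$, and these differ only when $j=k$. □

The condition $d\ge2$ is implicit in [6]. For $d=1$, the right-hand side of the formula is $0$, and a linear term needs no reduction.

Identity (5) also explains the constants. There are $d-2$ summands, handed out to the auxiliary variables two at a time. This takes $\lceil (d-2)/2\rceil=n_d$ variables, and $c_{i,d}$ is the number of summands that $w_i$ receives.

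## 5 Consequences

For completeness, we derive the general reduction of [6] from Theorem 1. These routine steps follow [3] and [6].

### 5.1 Signed and Flipped Monomials

For $\gamma\in\mathbb B^d$, let $x^{(\gamma)}_j$ be $x_j$ if $\gamma_j=1$ and $1-x_j$ if $\gamma_j=0$.

**Corollary 1** ([6, Theorem 2]). *Let $d\ge2$, let $x,\gamma\in\mathbb B^d$, and let $a\ne0$ be real. Then*

$$a\,x_1^{(\gamma)}\cdots x_d^{(\gamma)}=
\begin{cases}
\displaystyle\min_{w\in\mathbb B^{n_d}}a\,Q(x^{(\gamma)},w),&\text{if }a>0,\\[2mm]
\displaystyle\min_{w\in\mathbb B}\,aw\Bigl(\sum_{j=1}^d x_j^{(\gamma)}-d+1\Bigr),&\text{if }a<0.
\end{cases}$$

*Proof:* For $a>0$, apply Theorem 1 to the binary vector $x^{(\gamma)}$ and multiply by $a$. For $a<0$, the expression in parentheses is $1$ if every $x_j^{(\gamma)}$ is $1$, and is at most $0$ otherwise. The minimum is accordingly $a$ or $0$. □

### 5.2 General Binary Energies

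**Corollary 2.** *For every $E:\mathbb B^n\to\mathbb R$, there is a polynomial $\tilde E(x,w)$ of degree at most two, in $x$ and finitely many binary variables $w$, such that $E(x)=\min_w\tilde E(x,w)$ for all $x\in\mathbb B^n$. In particular, the minimizers of $E$ are exactly the $x$-parts of the minimizers of $\tilde E$.*

*Proof:* The product $x_1^{(\gamma)}\cdots x_n^{(\gamma)}$ is $1$ at $x=\gamma$ and $0$ elsewhere, so

$$E(x)=\sum_{\gamma\in\mathbb B^n}E(\gamma)\,x_1^{(\gamma)}\cdots x_n^{(\gamma)}.$$

Expand this into monomials. Apply Corollary 1 to each nonzero monomial of degree at least three, with fresh auxiliary variables each time. The minimizations are over disjoint sets of variables, so the sum of the minima is the minimum of the sum. □

For an MRF, the construction is applied to each clique potential separately. The result is the first-order energy of [6], with the same coefficients and the same number of auxiliary variables.

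## 6 Relations to Earlier Work

Table 1 compares the new proof with those of Section 3.

**TABLE 1.** Derivations of Ishikawa's formula, with $k=S_1$.

| Proof | Degrees covered | Case distinctions | Main computation |
|---|---|---|---|
| Ishikawa [6] | even and odd | parity of $d$, parity of $k$, three ranges of $k$ | arithmetic series, then substitution in each case |
| Anthony et al. [1] | even (another formula for odd) | parity of $d$, parity of $k$ | arithmetic series in (3) |
| Hong et al. [4] | even and odd | parity of $d$ | linear equations and binomial identities |
| Section 4.2 | even and odd | sign of $k-j$ | regrouping of terms |

### 6.1 The Reductions by Anthony et al. and Hong et al.

As a numerical statement, (4) is the familiar identity $\binom k2=\sum_{j=1}^{d-1}\max(k-j,0)$. It appears in [1, Lemma 3.1], whose authors also report its use in unpublished notes of Fix. They apply it to the parity function, and use the half-integer sum (3) for monomials. The idea that one auxiliary variable can serve two consecutive values of $k$ underlies the interpolation in [4].

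What we add is the splitting of each of Ishikawa's coefficients into the same factors $k-j$ that occur in the sorted expansion of $S_2$. The two parts of $Q$ can then be compared without computing either one, and the exceptional coefficient for odd $d$ needs no separate argument.

The odd-degree polynomial of [1] can be verified in the same way. For odd $d\ge3$ and sorted $x$, put $x_0=1$ and start the pairing at $j=0$. Since $S_1=kx_0$, equation (4) gives

$$S_1+S_2+\sum_{i=1}^{n_d}w_i(4i-3-2k)=x_1\cdots x_d+\sum_{j=0}^{d-2}(k-j)\bigl(x_j-w_{\lceil (j+1)/2\rceil}\bigr).$$

As before, the summands are nonnegative, and they all vanish at $w_i=x_{2i-1}$.

### 6.2 The Logarithmic Reduction by Boros et al.

Boros, Crama, and Rodríguez-Heck [2] reduce a positive monomial with only $\lceil\log_2d\rceil-1$ auxiliary variables, by means of a product of two consecutive integers. Their construction also has a short verification. It concerns a different polynomial, which in general contains products of auxiliary variables, so it is not a proof of Theorem 1.

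## 7 Conclusions

We have proved Ishikawa's formula for every degree $d\ge2$ by sorting the variables and regrouping the terms of his polynomial. The resulting identity (5) gives the lower bound, exhibits an optimal assignment of the auxiliary variables, and accounts for the constants $n_d$ and $c_{i,d}$. The reduction of arbitrary binary MRF energies to first order follows term by term.
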